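# How Feedback Amplifies Errors Due to Switching Delays in Incrementally Exponentially Stable Switched Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Switching delays* of size $\delta$ cause an open-loop error of order $\delta$ in an incrementally exponentially stable switched system. We study what remains of this guarantee when the modes are chosen by a finite-state, possibly nondeterministic controller that reads threshold sensors. The plant starts from a fixed state in a compact invariant set, and the error is the distance by which the delayed loop can leave the delay-free reachable set. Our bounds depend on the *load* $d$, the ratio of the controller's branching rate to the plant's contraction rate. For almost every affine calibration of the sensors and all small $\delta$, we prove that the open-loop bound is unchanged if $d<1$, and that the error is at most $\delta^{1/d-o(1)}$ if $1\le d<3/2$. For scalar plants it is at most $\delta^{1-o(1)}$ at every load. An affine example shows that the exponent $1/d$ cannot be improved. For each $d\ge2$, a planar example has an error that does not tend to zero, on an open set of calibrations. The general upper bound for $3/2\le d<2$ remains open.

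## 1. Introduction

**Switching Delays.** A command sent over a network reaches the plant late. Kido, Sedwards and Hasuo [1] bounded the resulting error $\varepsilon_1$ for incrementally stable switched systems, uniformly in time. Their bound combines with symbolic models [2] into a two-step design method. One designs a switching signal of precision $\varepsilon_2$ while ignoring delays, and the actual system then has precision $\varepsilon_1+\varepsilon_2$.

**Sensing.** This argument compares trajectories that follow the same sequence of modes. Under feedback, a small delay can change a sensor reading and hence all later modes. The conclusion of [1] raises this problem and anticipates that the error may become much larger than $\varepsilon_1+\varepsilon_2$. We ask when this happens, and by how much.

For safety, the relevant quantity is the distance $\mathrm{Err}(\delta)$ by which delays can push the state outside the delay-free reachable set. A safety guarantee of precision $\varepsilon_2$ without delays becomes one of precision $\mathrm{Err}(\delta)+\varepsilon_2$ with them. A threshold placed exactly on a reachable state can spoil any bound. We therefore consider almost every *calibration*, that is, almost every affine perturbation of the sensors.

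**Choice Against Contraction.** Networked loops are seldom deterministic. Packets are lost, external commands arrive, and supervisors permit several modes. Suppose these sources produce about $e^{hk}$ possibilities in $k$ periods of length $\tau$, while the plant contracts distances by $e^{-\kappa\tau k}$. We call $d=h/(\kappa\tau)$ the *load*. Table 1 summarizes our results.

| Load | Every loop, almost every calibration, small $\delta$ | Examples with affine modes |
|---|---|---|
| $d<1$ | no decision changes, and $\mathrm{Err}\le\varepsilon_1=O(\delta)$ | |
| $1\le d<3/2$ | $\mathrm{Err}\le\delta^{1/d-o(1)}$ | for $d>1$: $\mathrm{Err}\ge c\,\delta^{1/d}$ along a sequence $\delta\to0$, on a set of calibrations of positive measure |
| $3/2\le d<2$ | open in general | the same lower bound |
| $d\ge2$ | no bound that tends to zero | $\mathrm{Err}\ge8$ for all $\delta>0$, on an open set of calibrations |

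*Table 1. Errors under feedback, for plants satisfying Assumption 4.1 and a fixed initial state.*

**Contributions.** Our main result is the upper bound for $1\le d<3/2$ (Thm. 6.6 and Cor. 6.7), together with its optimality (Thm. 7.1). The theorem also covers higher loads when the reachable states have small dimension, and in particular all scalar plants.

Below load one, the reachable states typically stay away from the thresholds. Above it they need not, and arbitrarily small delays can change decisions. We show that each wrong decision can be *repaired*: some delay-free run takes the same decision at a nearby state. The difficulty is that the supply of delay-free runs itself depends on the calibration. We first obtain a weak estimate that holds whichever runs are available. This estimate then limits the dependence on the calibration enough to give the sharp exponent.

Proofs of the upper bounds are in Appendix A. The example for $d\ge2$ is in Appendix B.

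## 2. Switched Systems and Controllers

We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^n$.

**Definition 2.1 (switched system, delay).** A *switched system* consists of a finite set $P$ of modes and locally Lipschitz vector fields $f_p$ on $\mathbb R^n$, $p\in P$. We fix a period $\tau>0$ and an initial state $x_0$. Let $0\le\delta<\tau$. A mode sequence $p_0p_1\cdots$ is applied *with delays within $\delta$* if $p_k$ takes effect at time $k\tau+u_k$, where $u_0=0$ and $u_k\in[0,\delta]$.

Let $F_p$ be the time-$\tau$ map of $f_p$. For a word $w=p_0\cdots p_{k-1}$, put $F_w=F_{p_{k-1}}\circ\cdots\circ F_{p_0}$. The *open-loop error* $\varepsilon_1(\delta)$ is the supremum of $\|\tilde x(t)-x(t)\|$ over all $t\ge0$, all mode sequences and all delays within $\delta$. Here $\tilde x$ and $x$ are the trajectories from $x_0$ with and without delays.

**Definition 2.2 (sensors, calibration).** *Sensors* are locally Lipschitz functions $g_1,\dots,g_S:\mathbb R^n\to\mathbb R$. A *calibration* is a tuple $\theta=(a_j,b_j)_{j\le S}\in(\mathbb R^n\times\mathbb R)^S$. It determines
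$$g_j^\theta(x)=g_j(x)+a_j\cdot x+b_j .$$
The *reading* at $x$ is the vector $\sigma\in\{\pm1\}^S$ with $\sigma_j=+1$ exactly when $g_j^\theta(x)\ge0$.

"Almost every calibration" refers to Lebesgue measure. A finite grid quantizer is a special case, with one sensor for each grid hyperplane.

**Definition 2.3 (controller, branching rate).** A *controller* consists of a finite set $Q$, an initial state $q_0$, and a set of transitions $\Delta\subseteq Q\times\{\pm1\}^S\times P\times Q$. Each pair $(q,\sigma)$ has at least one transition. Put
$$N_0(q)=1,\qquad N_{k+1}(q)=\max_\sigma\sum_{(q,\sigma,p,q')\in\Delta}N_k(q').$$
The sequence $N_k=\max_qN_k(q)$ is submultiplicative. The *branching rate* is $h=\lim_k\frac1k\log N_k$.

The rate $h$ counts the choices that remain once the readings are given. It is zero for a deterministic controller, whatever the number of sensors. Finite-state models of packet loss or external commands can be included in $Q$ and $\Delta$.

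## 3. Closed-Loop Runs and Errors

**Definition 3.1 (closed loop, error).** At time $k\tau$ the controller is in state $q_k$ and obtains the reading $\sigma$ at the current plant state. It takes any transition $(q_k,\sigma,p_k,q_{k+1})$, and $p_k$ is applied with delay within $\delta$. Let $\mathrm{Reach}_\theta$ be the set of points visited by delay-free closed-loop trajectories. We define
$$\mathrm{Err}_\theta(\delta)=\sup\operatorname{dist}\bigl(\tilde x(t),\mathrm{Reach}_\theta\bigr),$$
where the supremum is over all $t\ge0$ and all closed-loop trajectories $\tilde x$ with delays within $\delta$.

A *path* is a finite sequence $\pi=\pi_0\cdots\pi_{T-1}$ of transitions with matching controller states. We write $F_\pi$ for the map of its word of modes.

**Definition 3.2 (margin, $r$-run).** The *margin* of a transition $\omega=(q,\sigma,p,q')$ at $x$ is
$$\mu_\theta(\omega,x)=\min_j\sigma_jg_j^\theta(x).$$
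For $r\in\mathbb R$, a path from $q_0$ is an *$r$-run* at $\theta$ if $\mu_\theta(\pi_t,x_t)\ge r$ for all $t<T$, where $x_t=F_{\pi_0\cdots\pi_{t-1}}x_0$. Let $R_r(\theta)$ be the set of endpoints $(q_T,x_T)$ of $r$-runs, including the empty run.

For $r>0$, every $r$-run is a run of the delay-free loop. For $r<0$, readings may be wrong near a threshold.

## 4. Incremental Stability

The following assumption is in force throughout.

**Assumption 4.1 (incremental exponential stability).** There is a compact set $X\ni x_0$ that is forward invariant under every mode. There are $C_0\ge1$ and $\kappa>0$ such that, with $\lambda=e^{-\kappa\tau}$,
$$\|F_wx-F_wy\|\le C_0\lambda^{|w|}\|x-y\|\qquad\text{for all }x,y\in X\text{ and all words }w.$$

The inequality holds if the modes share an incremental Lyapunov function, as in [1, 2], that decays at rate $\kappa$ and is comparable to $\|x-y\|$. Conversely,
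$$V(x,y)=\sup_w\lambda^{-|w|}\|F_wx-F_wy\|$$
is a metric on $X$ with
$$\|x-y\|\le V(x,y)\le C_0\|x-y\|,\qquad V(F_px,F_py)\le\lambda V(x,y).\tag{1}$$

The next lemma is the exponential case of the open-loop estimate in [1].

**Lemma 4.2.** There is $C_1>0$ with $\varepsilon_1(\delta)\le C_1\delta$. If the functions $g_j^\theta$ are $L$-Lipschitz on $X$, then every path taken by the delayed closed loop is a $(-L\varepsilon_1(\delta))$-run.

**Definition 4.3 (load, effective dimension).** Let $K=\{F_wx_0:w\text{ a word of modes}\}$, and let $\overline{\dim}K\le n$ be its upper box dimension. The *load* and the *effective dimension* are
$$d=\frac h{\kappa\tau},\qquad D=\min\{d,\overline{\dim}K\}.$$

We fix a norm on calibrations such that $|g_j^\theta(x)-g_j^{\theta'}(x)|\le\|\theta-\theta'\|$ for all $j$ and $x\in X$. A *rational ball* is an open ball for this norm with rational center and radius.

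## 5. Errors under Feedback I: Effective Dimension Below One

Uncertain readings could create many more paths than the branching rate allows. We first show that they typically do not.

For a rational ball $B$, let $\mathcal L(B)$ consist of the paths $\pi$, starting in any controller state, for which there are $x\in X$ and $\theta_0,\theta_1,\ldots\in B$ with
$$\mu_{\theta_t}(\pi_t,F_{\pi_0\cdots\pi_{t-1}}x)\ge0\quad\text{for all }t.$$
Let $\mathcal L_k(B)$ be its members of length $k$. The set $\mathcal L(B)$ is closed under taking subpaths, so $h(B)=\lim_k\frac1k\log|\mathcal L_k(B)|$ exists. If $\theta\in B$ and $r>0$ is small, every $(-r)$-run at $\theta$ belongs to $\mathcal L(B)$: at each step, shift $b_j$ by $\sigma_jr$.

**Lemma 5.1.** For every $\eta>0$, almost every calibration lies in a rational ball $B$ with $h(B)<\kappa\tau(d+\eta)$.

Fix such a ball, and put
$$\bar d=d+\eta,\qquad\bar D=D+\eta,\qquad K_B=\{F_\pi x_0:\pi\in\mathcal L(B)\}\subseteq K.$$
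The last $m$ transitions of a path determine its endpoint up to $O(\lambda^m)$. Hence $\overline{\dim}K_B\le\min\{h(B)/(\kappa\tau),\overline{\dim}K\}<\bar D$. We may therefore choose $\rho$-nets $Z_\rho\subseteq K_B$ for the metric $V$ so that
$$|\mathcal L_k(B)|\le C\lambda^{-\bar dk},\qquad|Z_\rho|\le C\rho^{-\bar D}\qquad(0<\rho\le1).\tag{2}$$

**Theorem 5.2.** Suppose $D<1$, as is the case when $d<1$. For almost every $\theta$ there is $\delta^*>0$ with the following property. For $\delta\le\delta^*$ and any delays within $\delta$, the closed loop has exactly the same paths as the delay-free loop. In particular, $\mathrm{Err}_\theta(\delta)\le\varepsilon_1(\delta)$.

Relating states reached by the same path gives an $\varepsilon_1(\delta)$-approximate bisimulation [3] between the sampled loops. In this regime the precision $\varepsilon_1+\varepsilon_2$ survives sensing.

## 6. Errors under Feedback II: Effective Dimension One and Above

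**Assumption 6.1.** We have $D\ge1$ and $2(D-1)(d-1)<2-D$.

The second inequality holds whenever $1\le D\le d<3/2$. It also holds for every $d$ when $D=1$.

Choose $\eta>0$ so small that $2(\bar D-1)(\bar d-1)<2-\bar D$. Then choose $\beta$ with
$$2(\bar D-1)<\beta<\frac{2-\bar D}{\bar d-1}.\tag{3}$$
Fix a ball $B$ as in Lemma 5.1. Let $L\ge1$ be a Lipschitz constant on $X$ for all $g_j^\theta$ with $\theta$ within distance one of $B$. A *dyadic* number is an integer power of two. The meaning of "small" below may depend on $\theta$.

The first lemma says that close approaches to thresholds are far apart in time.

**Lemma 6.2 (separation).** For almost every $\theta\in B$ and all small $\rho>0$, the following holds. Let $x\in K_B$ and $v\in\mathcal L_k(B)$ with $\lambda^k\ge\rho^\beta$. Let $i,j$ be sensors, with $i\ne j$ if $k=0$. Then
$$|g_i^\theta(x)|\le\rho\quad\Longrightarrow\quad|g_j^\theta(F_vx)|>\rho\lambda^k.$$

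**Definition 6.3 (crossing).** A calibration $\theta$ is *$\alpha$-crossing* if the following holds for all small dyadic $\varepsilon$. Whenever $(q,x)\in R_\varepsilon(\theta)$ and $|g_j^\theta(x)|\le3L\varepsilon$, there is, for each sign $\varsigma\in\{\pm1\}$, a point $x'$ with
$$(q,x')\in R_\varepsilon(\theta),\qquad V(x,x')\le\varepsilon^\alpha,\qquad\varsigma g_j^\theta(x')\ge\varepsilon.$$

Crossing lets us repair a wrong decision. Separation gives the plant time to absorb the repair.

**Lemma 6.4 (tracking).** Let $1/(1+\beta)<\alpha<1$ and $0<\gamma<\alpha-1/(1+\beta)$. Suppose $\theta\in B$ is $\alpha$-crossing and satisfies the conclusion of Lemma 6.2. For all small dyadic $\varepsilon$, every $(-\varepsilon)$-run $\pi_0\cdots\pi_{T-1}$ has the following properties.

1. For each $t<T$ there is $(q_t,z)\in R_\varepsilon(\theta)$ with $\mu_\theta(\pi_t,z)\ge\varepsilon$ and $V(x_t,z)\le2\varepsilon^\alpha$.
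2. If $|g_j^\theta(x_T)|\le\varepsilon$ for some $j$, there is $(q_T,z)\in R_\varepsilon(\theta)$ with $V(x_T,z)\le\varepsilon^{1+\gamma}$.

Most of the work lies in the next lemma.

**Lemma 6.5.** For $0<\alpha<1/\bar D$, almost every $\theta\in B$ is $\alpha$-crossing.

**Theorem 6.6.** Under Assumptions 4.1 and 6.1, almost every calibration $\theta$ has the following property. For every $\alpha\in(0,1/D)$,
$$\mathrm{Err}_\theta(\delta)\le\delta^\alpha\qquad\text{for all sufficiently small }\delta>0.$$

Combining this with Theorem 5.2 gives a statement that needs no dimension estimate.

**Corollary 6.7.** Under Assumption 4.1, the following hold for almost every $\theta$ as $\delta\to0$.

- If $1\le d<3/2$, then $\mathrm{Err}_\theta(\delta)\le\delta^{1/d-o(1)}$.
- If $n=1$, then $\mathrm{Err}_\theta(\delta)\le\delta^{1-o(1)}$, whatever the load.

**Remark 6.8.** The boost converter in [1] has the certified rate $\kappa\tau=0.007$. A controller with one free binary choice every $N$ periods then has $d\approx99/N$. Theorem 5.2 applies for $N\ge100$, and $d<3/2$ holds for $N\ge67$. A free choice in every period is outside this range.

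## 7. Example

We show that the amplification allowed by Corollary 6.7 occurs.

**System Description.** Fix $d\in(1,2)$ and choose $\kappa\tau$ so that $\lambda=4^{-1/d}\in(1/4,1/2)$. The state is $x=(z,y)\in X=[0,1]^2\times[0,1]$, and $x_0=(1,1,0)$. Every mode has the form
$$\dot x=-\kappa(x-v_p).$$
There are four *working modes*, with $v_{ij}=(i,j,0)$ for $i,j\in\{0,1\}$, and an *alarm mode* with equilibrium $(0,0,1)$. There is one sensor,
$$g^\theta(z,y)=a\cdot z+a_3y+b.$$

The controller may choose any working mode under any reading. If the reading is $+1$, it may instead select the alarm mode, which it then keeps forever. Thus $h=\log4$ and the load is $d$. Assumption 4.1 holds with $C_0=1$.

**Theorem 7.1.** For this loop there are $c>0$ and a set of calibrations of positive measure on which both of the following hold.

1. $\mathrm{Err}_\theta(\delta)\ge c\,\delta^{1/d}$ along a sequence $\delta\to0$.
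2. For every $\delta\in(0,\tau)$, some delayed trajectory is at uniform distance at least $(1-\lambda)/2$ from every delay-free trajectory.

The second part shows that the approximate bisimulation of §5 cannot be extended to any load in $(1,2)$.

**Analysis.** Take $\theta$ uniformly distributed in the box $a\in[1,2]^2$, $a_3\in[0,1]$, $b\in[-5,0]$. We identify the plane $y=0$ with $\mathbb R^2$.

Let $W_m$ be the set of the $4^{m-2}$ working words of length $m$ that end with mode $11$ followed by mode $00$. For $w\in W_m$, the point $z_w=F_w(1,1)$ is the upper right corner of the square $F_w[0,1]^2$. Let $Y_m$ count the words $w\in W_m$ with
$$-4^{-m}\le a\cdot z_w+b<0.\tag{4}$$
Integrating over $b$ gives $\mathbb EY_m=1/80$.

Suppose the longest common suffix of $w\ne w'$ has length $i$. Then $\|z_w-z_{w'}\|\ge(1-2\lambda)\lambda^i$. If both words satisfy (4), then $|a\cdot(z_w-z_{w'})|\le4^{-m}$. Integrating over $b$ and then over $a$, we see that this joint event has probability at most $C4^{-2m}\lambda^{-i}$. For each $w$ there are at most $4^{m-i}$ such words $w'$. Since $4\lambda>1$,
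$$\mathbb EY_m^2\le\mathbb EY_m+C\sum_{i\ge0}(4\lambda)^{-i}\le C'.$$
By the Cauchy–Schwarz inequality, $\Pr(Y_m\ge1)$ is bounded away from zero. Hence $Y_m\ge1$ for infinitely many $m$ with positive probability. Fix such a calibration, a large such $m$, and a word $w$ satisfying (4).

Apply $w$, and delay only its last switch, by $\delta_m=4^{-m}/(\lambda\kappa)$. The resulting point is
$$\tilde z=z_w+\lambda(e^{\kappa\delta_m}-1)(1,1).$$
Its reading is $+1$. Select the alarm mode without delay. One period later the state is $(\lambda\tilde z,1-\lambda)$.

In the delay-free loop, no alarm can start in $F_w[0,1]^2$, because $g^\theta\le g^\theta(z_w)<0$ there. Every sampled working state lies in one of the $4^m$ squares of level $m$, since $x_0$ is fixed by a working mode. These squares are at least $(1-2\lambda)\lambda^{m-1}$ apart. As $\delta_m=o(\lambda^m)$, every point $z$ where a delay-free alarm starts satisfies $\|z-\tilde z\|\ge c_1\lambda^m$.

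Along the alarm flow, $z/(1-y)$ is constant and equals the starting point. This function is Lipschitz on $X\cap\{y\le1-\lambda/2\}$. Points with $y=0$ or $y>1-\lambda/2$ are at a fixed positive distance from $(\lambda\tilde z,1-\lambda)$. Therefore
$$\mathrm{Err}_\theta(\delta_m)\ge c_2\lambda^m=c\,\delta_m^{1/d},$$
which proves part 1.

Every delay-free trajectory differs from this delayed one in one of its first $m+1$ modes. At the end of the first period in which they differ, their distance is at least $1-\lambda-O(\delta_m)$. Taking $m$ large, with $\delta_m\le\delta$, proves part 2. ∎

## 8. Related Work

The open-loop bound in [1] builds on approximate bisimulation [3] and its construction from incremental stability [2]. A companion paper [4] measures the error in the Skorokhod distance. These results compare a prescribed switching signal with a delayed copy. In our setting the delays can change the signal itself.

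One can also account for perturbations during synthesis, using robustness margins [5] or feedback refinement relations [6]. Such methods apply at any load, because the controller is designed for the perturbed system. Our question is what follows from the delay-free behavior of an unchanged controller.

Arbitrarily small perturbations can enlarge the reachable set of a timed automaton by a fixed amount, as shown by Puri [7]. Fränzle [8] showed that robustness to perturbations makes the verification of hybrid systems more tractable. Theorem 6.6 proves such robustness, with a sharp rate in terms of the load, for almost every calibration in a class of nonlinear nondeterministic systems.

With a deterministic memoryless controller, the sampled loop is a piecewise contraction. Typical asymptotic periodicity of these maps was proved on the interval by Nogueira, Pires and Rosales [9]. Higher-dimensional results under additional hypotheses are due to Gaivão and Pires [10] and to Jain and Liverani [11]. Theorem 5.2 belongs to this circle of ideas, in which the dynamics stays away from the discontinuities. Theorem 6.6 treats a regime in which it need not.

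Several of our techniques have precedents. The two-point estimates in Lemma 6.2 and §7 follow Kaufman's method for projections [12]. The proof of Lemma 5.1 resembles Buzzi's counting of constraints in subshifts [13] and Tao's entropy decrement argument [14]. Estimating the gap between an optimum and a random threshold is a standard device of smoothed analysis [15]. Here the feasible set also depends on that threshold, which is why we need two stages.

## 9. Conclusions and Future Work

For almost every calibration, the additive guarantee of [1] survives feedback below load one. For loads between one and $3/2$, the delay error still tends to zero, and its optimal general exponent is $1/d$. From load two on, a loop can be safe without delays and unsafe under every positive delay bound, on an open set of calibrations.

We have not settled the range $3/2\le d<2$. Our restriction comes from (3), which makes one repair decay before the next is needed. Going further seems to require control of several overlapping repairs. Our proofs also give no explicit admissible delay for a given calibration, and they concern a fixed initial state. Finally, the example in Appendix B uses an exact relation between two modes. We do not know whether such a failure can persist when the plant is perturbed as well.

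## References

1. K. Kido, S. Sedwards, I. Hasuo. Bounding errors due to switching delays in incrementally stable switched systems. *IFAC-PapersOnLine* 51(16), 247–252, 2018. Extended version: arXiv:1712.06311.
2. A. Girard, G. Pola, P. Tabuada. Approximately bisimilar symbolic models for incrementally stable switched systems. *IEEE Trans. Automat. Control* 55(1), 2010.
3. A. Girard, G. J. Pappas. Approximation metrics for discrete and continuous systems. *IEEE Trans. Automat. Control* 52(5), 2007.
4. K. Kido, S. Sedwards, I. Hasuo. Switching delays and the Skorokhod distance in incrementally stable switched systems. *CyPhy 2017*, LNCS 11267, 109–126.
5. J. Liu, N. Ozay. Finite abstractions with robustness margins for temporal logic-based control synthesis. *Nonlinear Anal. Hybrid Syst.* 22, 2016.
6. G. Reissig, A. Weber, M. Rungger. Feedback refinement relations for the synthesis of symbolic controllers. *IEEE Trans. Automat. Control* 62(4), 2017.
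7. A. Puri. Dynamical properties of timed automata. *Discrete Event Dyn. Syst.* 10, 2000.
8. M. Fränzle. Analysis of hybrid systems: an ounce of realism can save an infinity of states. *CSL 1999*, LNCS 1683.
9. A. Nogueira, B. Pires, R. A. Rosales. Topological dynamics of piecewise λ-affine maps. arXiv:1605.03470.
10. J. P. Gaivão, B. Pires. Multi-dimensional piecewise contractions are asymptotically periodic. arXiv:2405.08444.
11. S. Jain, C. Liverani. Piecewise contractions. arXiv:2404.02371.
12. R. Kaufman. On Hausdorff dimension of projections. *Mathematika* 15, 1968.
13. J. Buzzi. Subshifts of quasi-finite type. *Invent. Math.* 159, 2005.
14. T. Tao. The logarithmically averaged Chowla and Elliott conjectures for two-point correlations. *Forum Math. Pi* 4, 2016.
15. R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35(4), 2006.

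## Appendix A. Proofs of the Upper Bounds

Constants $C$ may depend on the loop, the ball $B$ and the chosen exponents. They do not depend on $\theta$ or on the scales. When $\theta$ is fixed, we write $g_j$, $\mu$ and $R_r$ for the calibrated objects.

For dyadic $r$, partition the calibration space into congruent half-open cubes of diameter $r$, called *$r$-cells*, so that the partitions are nested. We repeatedly use the following consequence of Fubini's theorem.

**Offset estimate.** Suppose $\varphi$ is continuous and $\varphi(\theta)-\varsigma b_j$ does not depend on $b_j$, for some sign $\varsigma$. Then $\{|\varphi|\le r\}$ has measure at most $Cr$ in a fixed bounded set. It fills a fraction at most $Cr/\rho$ of any $\rho$-cell.

This applies to $\varphi(\theta)=\sup_{y\in E}\varsigma g_j^\theta(y)$ for every fixed nonempty $E\subseteq X$. Such a function is also 1-Lipschitz in $\theta$.

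### A.1 The open-loop error

*Proof of Lemma 4.2.* The vector fields are bounded and Lipschitz on $X$. Two solutions that start a period at the same point, one with a delayed switch, differ by $O(\delta)$ when the delay ends. By Gronwall's inequality they differ by $O(\delta)$ throughout that period. Hence (1) gives
$$V\bigl(\tilde x((k+1)\tau),x((k+1)\tau)\bigr)\le\lambda V\bigl(\tilde x(k\tau),x(k\tau)\bigr)+C\delta.$$
Summing the geometric series bounds the error at sampling times. Gronwall's inequality bounds it between them.

In the delayed closed loop, each transition has nonnegative margin at $\tilde x(k\tau)$. Its margin at the undelayed state $x_k$ for the same modes is therefore at least $-L\varepsilon_1(\delta)$. ∎

### A.2 Counting paths

*Proof of Lemma 5.1.* Let $h^*(\theta)$ be the infimum of $h(B)$ over rational balls containing $\theta$. We claim that, for each such ball,
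$$h^*(\theta)\le\max\{h,\ h(B)-\kappa\tau\}\quad\text{for almost every }\theta\in B.\tag{5}$$
There are countably many balls. Taking the infimum in (5) gives $h^*\le\max\{h,h^*-\kappa\tau\}$ almost everywhere. Since $h^*$ is finite, it follows that $h^*\le h$ almost everywhere, which is the lemma.

To prove (5), fix $h'>\max\{h,h(B)-\kappa\tau\}$. There is $C_2$ such that
$$|g_j^{\theta'}(F_\pi x)-g_j^\theta(F_\pi x_0)|\le C_2\lambda^m$$
whenever $|\pi|=m$, $x\in X$, $\theta,\theta'\in B$ and $\|\theta-\theta'\|\le\lambda^m$. Call $\pi\in\mathcal L_m(B)$ *close* at $\theta$ if $|g_j^\theta(F_\pi x_0)|\le C_2\lambda^m$ for some $j$.

By the offset estimate, the number of close paths has integral at most $C\lambda^m|\mathcal L_m(B)|$ over $B$. Markov's inequality and the Borel–Cantelli lemma show that, for almost every $\theta\in B$ and all large $m$, at most $e^{h'm}$ paths of length $m$ are close.

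Fix such $\theta$ and $m$. Choose a rational ball $B'$ with $\theta\in B'\subseteq B$ and diameter at most $\lambda^m$. In a path of $\mathcal L(B')$, any $m$ consecutive transitions that are not close determine the next reading.

Scan a path of $\mathcal L_k(B')$ from right to left. At position $t\ge m$, proceed as follows.

- If the preceding $m$ transitions are close, make them and position $t$ a *block*, and continue to the left of this block.
- Otherwise call $t$ *ordinary*, and continue at $t-1$.

This leaves an initial piece of length at most $m$. There are at most $k/m$ blocks and at most $k/m+1$ stretches of ordinary positions. The number of possible layouts is at most $\sum_{i\le k/m}\binom ki\le(em)^{k/m}$.

For a fixed layout, count the paths from left to right. The initial piece has at most $|\Delta|^m$ choices, and each block has at most $|\Delta|e^{h'm}$. In an ordinary stretch, every reading is determined by earlier transitions. A stretch of length $\ell$ therefore has at most $N_\ell\le Ce^{h'\ell}$ choices. It follows that
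$$h(B')\le h'+\frac{\log(C|\Delta|em)}m.$$
Let $m\to\infty$, and then let $h'$ decrease along a sequence. This proves (5). ∎

*Proof of Theorem 5.2.* Choose $\eta$ with $\bar D<1$, and a ball $B$ as in Lemma 5.1. Put
$$r(\theta)=\inf_{x\in K_B}\min_j|g_j^\theta(x)|.$$
By (2) and the offset estimate, $\{\theta\in B:r(\theta)<\rho\}$ has measure at most $C\rho^{1-\bar D}$. Thus $r(\theta)>0$ almost everywhere in $B$.

For small $\delta$, Lemma 4.2 shows that every path of the delayed loop belongs to $\mathcal L(B)$. So does every delay-free path. Along any of these paths, the undelayed sampled states lie in $K_B$. If also $L\varepsilon_1(\delta)<r(\theta)$, the delayed and undelayed states give the same readings. The two loops therefore have the same paths. Countably many such balls cover almost every calibration. ∎

### A.3 Separation

*Proof of Lemma 6.2.* Round $\rho$ down to a dyadic number, and replace $x$ by a point of the net. By (1), it suffices to exclude the events
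$$|g_i^\theta(z)|\le3L\rho,\qquad|g_j^\theta(F_vz)|\le3L\rho\lambda^k\tag{6}$$
for all small dyadic $\rho$. Here $z\in Z_\rho$, $v\in\mathcal L_k(B)$ and $\lambda^k\ge\rho^\beta$.

If $i\ne j$, integration over $b_i$ and $b_j$ shows that (6) has measure at most $C\rho^2\lambda^k$ in $B$.

Let $i=j$, so that $k\ge1$. The contraction $F_v$ has a fixed point $x_v\in X$, and
$$V(z,F_vz)\ge(1-\lambda)V(z,x_v).$$
Let $s=s(z,v)$ be the least dyadic number that is at least $\max\{\rho,V(z,x_v)\}$. Subtracting the two sensor values in (6) eliminates $b_i$. If $s>\rho$, this confines $a_i$ to a slab of width at most $C\rho/s$. Given $a_i$, the second inequality confines $b_i$ to an interval of length $6L\rho\lambda^k$. Hence, also when $s=\rho$, the event has measure at most
$$C\rho^2\lambda^k/s.\tag{7}$$

Many net points could lie near $x_v$, so we treat that case separately. Fix $\xi>0$. Call $(v,s)$ *heavy* if more than $s\rho^{-\bar D-\xi}$ points of $Z_\rho$ lie within $V$-distance $s$ of $x_v$. If (6) holds and $(v,s(z,v))$ is heavy, all these points satisfy $|g_i^\theta|\le5Ls$.

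The total number of net points satisfying this last inequality does not depend on $v$, and its integral over $B$ is at most $Cs\rho^{-\bar D}$. There are $O(\log(1/\rho))$ values of $s$. By Markov's inequality, all heavy cases together have measure at most $C\rho^\xi\log(1/\rho)$.

For each $v$, summing (7) over the remaining points $z$ gives at most $C\rho^{2-\bar D-\xi}\lambda^k\log(1/\rho)$. This bound also covers $i\ne j$. By (2),
$$\sum_{k:\ \lambda^k\ge\rho^\beta}|\mathcal L_k(B)|\lambda^k\le C\rho^{-\beta(\bar d-1)}.$$
The union of the events (6) thus has measure at most
$$C\bigl(\rho^\xi+\rho^{2-\bar D-\beta(\bar d-1)-\xi}\bigr)\log(1/\rho).$$
By (3), both exponents are positive for small $\xi$. The Borel–Cantelli lemma completes the proof. ∎

### A.4 Tracking

*Proof of Lemma 6.4.* Put $\rho=2\varepsilon^\alpha$. Since $1-\alpha<\alpha\beta$, for small $\varepsilon$ we have
$$\varepsilon/\rho\ge(2L\rho)^\beta.\tag{8}$$
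We may also assume that the run belongs to $\mathcal L(B)$.

We construct points $z_t,z_t'$ with $(q_t,z_t),(q_t,z_t')\in R_\varepsilon$ and
$$z_0=x_0,\qquad\mu(\pi_t,z_t')\ge\varepsilon,\qquad V(x_t,z_t')\le\rho,\qquad z_{t+1}=F_{\pi_t}z_t'.$$
If $\mu(\pi_t,z_t)\ge\varepsilon$, take $z_t'=z_t$. Otherwise call $t$ a *repair*. We show inductively that $z_t'$ exists at each repair, and that $|g_j(x_t)|\le2L\varepsilon$ there for some $j$.

Let $t$ be a repair, and let $\sigma$ be the reading in $\pi_t$. For some $j$ we have $\sigma_jg_j(z_t)<\varepsilon$, whereas $\sigma_jg_j(x_t)\ge-\varepsilon$. Hence
$$|g_j(x_t)|\le\varepsilon+LV(x_t,z_t).\tag{9}$$

We claim that $V(x_t,z_t)\le\varepsilon$. If there was no earlier repair, this distance is zero. Otherwise let the last one be at $t-k$, so that $V(x_t,z_t)\le\rho\lambda^k$. Suppose $\rho\lambda^k>\varepsilon$. Then (9) gives $|g_j(x_t)|\le2L\rho\lambda^k$. By induction, $|g_i(x_{t-k})|\le2L\rho$ for some $i$. In view of (8), this contradicts separation at scale $2L\rho$. The claim follows.

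Consequently $|g_j(x_t)|\le2L\varepsilon$ and $|g_j(z_t)|\le3L\varepsilon$. Crossing supplies $(q_t,z_t')\in R_\varepsilon$ with
$$\sigma_jg_j(z_t')\ge\varepsilon,\qquad V(x_t,z_t')\le\varepsilon+\varepsilon^\alpha\le\rho.$$
For $i\ne j$, separation with $k=0$ gives $|g_i(x_t)|>2L\rho$. As $\sigma_ig_i(x_t)\ge-\varepsilon$, it follows that $\sigma_ig_i(x_t)>2L\rho$. Thus $\sigma_ig_i(z_t')\ge L\rho\ge\varepsilon$. This completes the construction and proves part 1.

For part 2, if there was no repair then $z_T=x_T$. Otherwise let the last repair be at $T-k$. Apply separation at scale $\rho_1=\varepsilon^{1/(1+\beta)}$, which exceeds $2L\varepsilon$ for small $\varepsilon$. If $\lambda^k\ge\rho_1^\beta$, we would obtain $|g_j(x_T)|>\rho_1^{1+\beta}=\varepsilon$. Therefore $\lambda^k<\rho_1^\beta$, and
$$V(x_T,z_T)\le2\varepsilon^{\alpha+\beta/(1+\beta)}\le\varepsilon^{1+\gamma}$$
for small $\varepsilon$. ∎

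### A.5 A first crossing estimate

By (3), the interval of exponents in the next lemma is nonempty.

**Lemma A.1.** If $1/(1+\beta)<\alpha<1/(2\bar D-1)$, then almost every $\theta\in B$ is $\alpha$-crossing.

*Proof.* We cut a run at its last earlier approach to a threshold and optimize the remainder. A union bound over all possible cuts avoids any need to know which cuts are reachable.

For dyadic $\varepsilon$, let $\rho$ be the dyadic number in $(\varepsilon^\alpha/8,\varepsilon^\alpha/4]$. For small $\varepsilon$ we have $\varepsilon\le\rho$ and $\varepsilon/\rho\ge(4L\rho)^\beta$.

*Step 1: a finite family of optima.* For a $\rho$-cell $\Theta$ meeting $B$, put
$$Z(\Theta)=\{z\in Z_\rho:\ |g_i^\theta(z)|\le5L\rho\text{ for some }i\text{ and some }\theta\in\Theta\}.$$
A *head* is one of the following:

- the initial configuration $(q_0,x_0)$;
- a pair $(y,\omega)\in Z(\Theta)\times\Delta$, which stands for the target state of $\omega$ and the point $F_\omega y$.

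A *continuation* of a head is a path $v$ from that configuration whose margins are at least $2L\rho$ for every $\theta\in\Theta$. For a noninitial head, we also require $\rho\lambda^{|v|+1}\le\varepsilon$.

Choose a head, a point $z\in Z(\Theta)$, a controller state $q$, a sensor $j$ and a sign $\varsigma$. Let $E$ be the set of points within $V$-distance $2\rho$ of $z$ at which a continuation of this head ends in state $q$. If $E$ is nonempty, put
$$\varphi(\theta)=\sup_{y'\in E}\varsigma g_j^\theta(y').$$
The set $E$ is fixed throughout $\Theta$. Thus $\{|\varphi|\le4L\varepsilon\}$ fills a fraction at most $C\varepsilon/\rho$ of the cell. There are at most $C(1+|Z(\Theta)|)^2$ such functions.

By (2) and the offset estimate,
$$\sum_\Theta\operatorname{Leb}(\Theta)\,|Z(\Theta)|\le C\rho^{1-\bar D}.$$
For $\xi>0$, the cells with $|Z(\Theta)|>\rho^{1-\bar D-\xi}$ therefore have total measure at most $C\rho^\xi$. In the other cells, the calibrations with some $|\varphi|\le4L\varepsilon$ have total measure at most $C\varepsilon\rho^{1-2\bar D-2\xi}$.

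Choose $\xi$ with $\alpha(2\bar D-1+2\xi)<1$. Both bounds are then summable over dyadic $\varepsilon\le1$. For almost every $\theta\in B$ and all small dyadic $\varepsilon$, every function attached to the cell of $\theta$ satisfies
$$|\varphi(\theta)|>4L\varepsilon.\tag{10}$$
Fix such a $\theta$ that also satisfies separation.

*Step 2: cutting a run.* Consider an $\varepsilon$-run of length $T$ that ends at $(q,x)$ with $|g_j(x)|\le3L\varepsilon$. Let $t<T$ be the last index with $|g_i(x_t)|\le4L\rho$ for some $i$.

Suppose first that $t$ exists, and put $k=T-t$. Then $\rho\lambda^k\le\varepsilon$. Otherwise we would have $\lambda^k\ge(4L\rho)^\beta$ and $|g_j(x)|<4L\rho\lambda^k$, contrary to separation.

Choose $y\in Z_\rho$ with $V(x_t,y)\le\rho$. Then $y\in Z(\Theta)$, and we use the head $(y,\pi_t)$. The transitions after $t$ have margins greater than $4L\rho$. Replacing $x_t$ by $y$ loses at most $L\rho$, and varying $\theta$ within $\Theta$ loses at most $\rho$. These transitions therefore form a continuation, whose endpoint $y'$ satisfies $V(x,y')\le\varepsilon$.

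If $t$ does not exist, use the initial head. The whole run is then a continuation, with $y'=x$.

*Step 3: replacing the continuation.* Choose $z\in Z_\rho$ with $V(x,z)\le\rho$. Then $z\in Z(\Theta)$ and $y'\in E$. For either sign $\varsigma$, we obtain $\varphi(\theta)\ge-4L\varepsilon$. By (10), $\varphi(\theta)>4L\varepsilon$. Hence some continuation $v'$ of the same head ends at a point $y''\in E$ with $\varsigma g_j(y'')>4L\varepsilon$.

Append $v'$ to $\pi_0\cdots\pi_t$, or to the empty run in the case of the initial head. The appended transitions have margins at least $2L\rho-L\rho\ge\varepsilon$, so the result is an $\varepsilon$-run. By the length condition on continuations, its endpoint $(q,x')$ satisfies $V(x',y'')\le\varepsilon$. Therefore
$$\varsigma g_j(x')\ge3L\varepsilon\ge\varepsilon,\qquad V(x,x')\le3\rho+\varepsilon\le\varepsilon^\alpha.\qquad∎$$

### A.6 The sharp crossing estimate

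*Proof of Lemma 6.5.* By Lemma A.1 and part 2 of Lemma 6.4, there is $\gamma>0$ such that, for almost every $\theta\in B$ and all small dyadic $r$,
$$(q,x)\in R_{-r}(\theta),\ \ |g_j^\theta(x)|\le r\quad\Longrightarrow\quad V(x,y)\le r^{1+\gamma}\ \text{ for some }(q,y)\in R_r(\theta).\tag{11}$$
Thus, near a threshold, knowing $\theta$ to precision of order $r$ determines the reachable set to the finer precision $r^{1+\gamma}$. We use this gain at several scales.

For small dyadic $\varepsilon$, let $\rho$ again be the dyadic number in $(\varepsilon^\alpha/8,\varepsilon^\alpha/4]$. Put $r_0=\rho$. Let $r_{i+1}$ be the maximum of $\varepsilon$ and the largest dyadic number not exceeding $r_i^{1+\gamma}$. Stop at $r_J=\varepsilon$. Then
$$r_i^{1+\gamma}\le2r_{i+1},\qquad J\le\left\lceil\frac{\log(1/\alpha)}{\log(1+\gamma)}\right\rceil.$$
Fix a dyadic constant $M\ge3L$, and put $C_3=3L+2LM^{1+\gamma}$.

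*Step 1: the exceptional calibrations.* Fix $z\in Z_\rho$, $q$, $j$ and $\varsigma$. For an $r_i$-cell $\Theta$, let $E(\Theta)$ consist of the points $y$ with the following two properties:

- $V(y,z)\le2\rho$;
- $(q,y)$ is the endpoint of a path that is an $\varepsilon$-run at every $\theta\in\Theta$.

For $\theta\in\Theta$, put $\varphi_i(\theta)=\sup_{y\in E(\Theta)}\varsigma g_j^\theta(y)$, with $\sup\emptyset=-\infty$. Let $A$ be the set of $\theta\in B$ such that
$$|g_j^\theta(z)|\le4L\rho,\qquad|\varphi_i(\theta)|\le C_3r_{i+1}\quad(0\le i<J).$$

The $r_0$-cells meeting $A$ have total measure at most $C\rho$. Within each $r_i$-cell meeting $A$, the function $\varphi_i$ is 1-Lipschitz and satisfies the offset estimate. The $r_{i+1}$-cells meeting $A$ therefore fill a fraction at most $Cr_{i+1}/r_i$ of that cell. Since $J$ is bounded,
$$\operatorname{Leb}(A)\le C\rho\prod_{i<J}\frac{Cr_{i+1}}{r_i}\le C'\varepsilon.$$
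The union over $(z,q,j,\varsigma)$ has measure at most $C\varepsilon^{1-\alpha\bar D}$, which is summable over dyadic $\varepsilon\le1$. Hence almost every $\theta\in B$ satisfies (11) and avoids all these sets for all small dyadic $\varepsilon$.

*Step 2: a failure of crossing is exceptional.* Fix such a $\theta$. Suppose that $(q,x)\in R_\varepsilon$ and $|g_j(x)|\le3L\varepsilon$, but the conclusion of Definition 6.3 fails for $\varsigma$. Choose $z\in Z_\rho$ with $V(x,z)\le\rho$. Then $|g_j(z)|\le4L\rho$.

Fix $i<J$, and let $\Theta$ be the $r_i$-cell of $\theta$. Every $y\in E(\Theta)$ satisfies $(q,y)\in R_\varepsilon$ and $V(x,y)\le3\rho\le\varepsilon^\alpha$. The assumed failure gives
$$\varphi_i(\theta)\le\varepsilon\le r_{i+1}.$$

For the lower bound, apply (11) with $r=Mr_i$. We obtain $(q,y)\in R_{Mr_i}$ with
$$V(x,y)\le(Mr_i)^{1+\gamma}\le\min\{\rho,\ 2M^{1+\gamma}r_{i+1}\},$$
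provided $\varepsilon$ is small. The run to $y$ has margins at least $(M-1)r_i\ge\varepsilon$ throughout $\Theta$. Hence $y\in E(\Theta)$, and
$$\varphi_i(\theta)\ge-3L\varepsilon-2LM^{1+\gamma}r_{i+1}\ge-C_3r_{i+1}.$$
This holds for every $i<J$, so $\theta\in A$, a contradiction. ∎

### A.7 The main theorem

*Proof of Theorem 6.6.* It suffices to treat a fixed rational $\alpha\in(0,1/D)$. Choose $\eta$ in §6 so small that also $\alpha<1/\bar D$. By Lemma 5.1, it suffices to work in one of countably many balls $B$. Since (3) gives $1+\beta>\bar D$, we can choose
$$\max\{\alpha,1/(1+\beta)\}<\alpha'<1/\bar D.$$
By Lemmas 6.2 and 6.5, Lemma 6.4 applies with exponent $\alpha'$ at almost every $\theta\in B$.

Let $\varepsilon$ be the dyadic number in $[LC_1\delta,2LC_1\delta)$. By Lemma 4.2, every path of a delayed closed-loop trajectory $\tilde x$ is a $(-\varepsilon)$-run. Consider its transition $\pi_k$. For small $\delta$, part 1 of Lemma 6.4 gives a delay-free run that takes $\pi_k$ at a point $z$ with $V(x_k,z)\le2\varepsilon^{\alpha'}$.

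The arc from $z$ during the following period lies in $\mathrm{Reach}_\theta$. By Gronwall's inequality, it stays within $C\varepsilon^{\alpha'}$ of the undelayed arc from $x_k$. The latter stays within $C_1\delta$ of $\tilde x$. These bounds do not depend on $k$ or on the trajectory, so
$$\mathrm{Err}_\theta(\delta)\le C_1\delta+C\delta^{\alpha'}\le\delta^\alpha$$
for all sufficiently small $\delta$. ∎

## Appendix B. Another Example: Loss of Safety at Load Two

**System Description.** Fix $d\ge2$ and choose $\kappa\tau$ so that $\lambda=4^{-1/d}\ge1/2$. Identify $\mathbb R^2$ with $\mathbb C$. Let $X$ be the closed disc of radius $10$ about $x_0=0$. There are seven modes:

- four *working modes* $\dot x=-\kappa(x-v)$, with $v\in\{0,1,\mathrm i,1+\mathrm i\}$;
- two *test modes* $\dot x=\tau^{-1}(\operatorname{Log}\zeta_k)x$, with $\zeta_1=1/(4-\mathrm i)$ and $\zeta_2=\mathrm i/3$;
- an *alarm mode* $\dot x=-\kappa(x-10)$.

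Each mode preserves $X$ and contracts Euclidean distance at rate at least $\kappa$. There is one sensor, $g^\theta(x)=a\cdot x+b$.

The controller chooses working modes freely and may start a single test at any sampling time. The test applies the two test modes in order, for one period each. The controller records the readings before, between and after these periods. If the first and third agree and differ from the second, it selects the alarm mode forever. Otherwise it selects the working mode with $v=0$ forever. The branching rate is $\log4$, so the load is $d$.

**Theorem B.1.** For every calibration, the delay-free loop stays in the disc of radius $\sqrt2$. For a nonempty open set of calibrations and every $\delta\in(0,\tau)$, a single delay of at most $\delta$ can trigger the alarm. On this set, $\mathrm{Err}_\theta(\delta)\ge10-\sqrt2>8$.

**Analysis.** The multipliers satisfy
$$\zeta_1x=\tfrac14x+\tfrac34\zeta_1\zeta_2x.$$
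Without delays, the second tested state thus lies between the first and the third. Both $\{g^\theta\ge0\}$ and $\{g^\theta<0\}$ are convex, so the alarm is never selected. All other modes preserve the disc of radius $\sqrt2$.

Suppose $a\ne0$. Since $\zeta_1$ is not real, the pair $\bigl(g^\theta(x),g^\theta(\zeta_1x)\bigr)$ is an affine coordinate system on the plane. Its origin $x^*(\theta)$ depends continuously on $\theta$. Let $U$ be the set of calibrations with $a\ne0$ and $x^*(\theta)\in(0,1)^2$. This set is open. It is nonempty, because any point $x$ of the open square lies on a line with $\zeta_1x$. On $U$ we have $b\ne0$, since $b=0$ would give $x^*=0$.

Fix $\theta\in U$. If the switch between the test modes is delayed by $u$, the third tested state becomes $e^{\chi u}\zeta_1\zeta_2x$, where
$$\chi=\tau^{-1}(\operatorname{Log}\zeta_1-\operatorname{Log}\zeta_2),\qquad\operatorname{Re}\chi<0.$$
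The function $\psi(u)=g^\theta(e^{\chi u}\zeta_1\zeta_2x^*)$ is real analytic on $\mathbb R$ and tends to $b\ne0$ as $u\to\infty$. Its zeros are therefore isolated. Choose $u\in(0,\delta]$ with $\psi(u)\ne0$.

For all $x$ near $x^*$, the third reading has the sign of $\psi(u)$. The coordinate system above gives a nonempty open set of such points in the square where the first reading has that sign and the second has the opposite sign.

Since $\lambda\ge1/2$, the four working images of $[0,1]^2$ cover it. The sampled working states are therefore dense in the square. The controller can reach the open set without delays and start its test there. The single delay $u$ then triggers the alarm, and the state converges to $10$. ∎
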